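# Staircase SVD: Near-Optimal Separable Bases for 2D Maps and Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

2DSVD compresses a set of $N\times N$ matrices by changing the row and column bases and keeping a rectangle of coefficients. Transform coders and sparse grids keep a staircase instead. We show that the 2DSVD bases can need order $N$ times as many coefficients as the best staircase. We then construct bases whose squared error, on a given staircase enlarged by $O(1/\varepsilon)$ in each direction, is at most $1+\varepsilon$ times the optimum for the original staircase. This holds for all data, up to an arbitrarily small additive term, and takes polynomially many exact arithmetic operations and eigendecompositions. With enlargement $O(\varepsilon^{-1}\log N)$, one pair of bases serves all staircases at once. The logarithm is necessary, whatever the running time.

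## 1 Introduction

The singular value decomposition (SVD) owes its usefulness to two facts. Each of its truncations is optimal [5], and one factorization supplies all of them. Ding and Ye [4] sought these properties for a set of maps $A_1,\dots,A_n\in\mathbb R^{r\times c}$. Their 2DSVD takes the eigenvector bases $U,V$ of

$$F=\sum_i A_iA_i^\top,\qquad G=\sum_i A_i^\top A_i, \tag{1.1}$$

and keeps the leading $k\times s$ block of each core $M_i=U^\top A_iV$. Its squared error is within a factor 2 of the best approximation $LM_iR^\top$ of that size [3, 17]. The factor is tight [6].

A rectangle is often a wasteful shape, since it keeps coefficients that are of high order in both directions. Zonal image coders [16] and sparse grids [1] keep triangles, hyperbolic crosses and other staircases, usually in fixed cosine or hierarchical bases. One would like to fit the bases to the data, as 2DSVD does. But the covariances (1.1) can then point to the wrong bases (§5.1), and the exact problem is NP-hard (§5.2).

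Two lines of earlier work are closest. The first treats noisy data and rectangular cores. It includes relative-error Tucker approximation [14] and the choice of ranks under a storage budget [11]. The second treats staircases without approximation error. Feder, Mannila and Terzi [7] approximate the smallest staircase containing a given zero-one pattern after row and column permutations. Cheng [2] computes Harder–Narasimhan filtrations, which put a matrix tuple into an exact block triangular form. We know of no relative-error algorithm for general staircases with freely chosen bases.

In this paper we give one, at the cost of enlarging the staircase. It has three properties.

1. For a prescribed shape or storage budget, the enlargement depends only on the desired accuracy.
2. With a further logarithmic enlargement, one decomposition serves all shapes. We call it the *staircase SVD*.
3. For a fixed error factor, its worst-case overhead of order $\log^2N$ in the number of coefficients is the least possible for a single pair of bases. The overhead of 2DSVD is of order $N$.

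The algorithm uses the re-weighted covariances of [4, 17], with soft weights in place of projections. This iteration is a variant of operator scaling [10, 12], and is close to the one used by Franks, Soma and Goemans [8] to find exact zero blocks. The main point of our analysis is that different corners of a staircase can be charged to disjoint parts of the spectrum of the optimal residual. The error therefore does not grow with the number of corners.

## 2 Optimality properties of staircase SVD

**Definition.** For orthogonal $U=(u_1,\dots,u_r)$ and $V=(v_1,\dots,v_c)$, and a *zone* $Z\subseteq[r]\times[c]$, let

$$\sigma_{ab}^2=\sum_i(u_a^\top A_iv_b)^2,\qquad J_Z(U,V)=\sum_{(a,b)\notin Z}\sigma_{ab}^2,\qquad J_Z^{\rm opt}=\min_{U,V}J_Z(U,V). \tag{2.2}$$

Thus $J_Z$ is the squared error when every map keeps only its coefficients in $Z$. A zone $\Lambda$ is a *staircase* if $(a,b)\in\Lambda$ implies $[a]\times[b]\subseteq\Lambda$. Its *dilation* by a positive integer $D$ is

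$$D\Lambda=\{(a,b)\in[r]\times[c]:(\lceil a/D\rceil,\lceil b/D\rceil)\in\Lambda\},\qquad |D\Lambda|\le D^2|\Lambda|. \tag{2.3}$$

By QR factorization, non-orthogonal bases give no additional approximation spaces for a staircase.

Let $N=\max(r,c)\ge2$, $0<\varepsilon\le1$ and $0<\delta<1$. Put

$$h=\lceil12/\varepsilon\rceil,\qquad \ell=\lceil\log_2N\rceil+2,\qquad \|A\|^2=\sum_i\|A_i\|_F^2 .$$

*Polynomial time* means a number of exact arithmetic operations and symmetric eigendecompositions that is polynomial in $n$, $N$ and $\log(1/\delta)$. Our results are as follows. The first three are achieved in polynomial time, up to an additive error $\delta\|A\|^2$.

**(S1)** For a given $\Lambda$, there are bases with error at most $(1+\varepsilon)J^{\rm opt}_\Lambda$ on $8h\Lambda$ (Theorem 1).

**(S2)** For a given storage budget, the shape can be chosen too. With $64h^2$ times the budget, the error is within $1+\varepsilon$ of the optimum over all staircases and bases (Theorem 2).

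**(S3)** One pair of bases has error at most $(1+\varepsilon)J^{\rm opt}_\Lambda$ on $8h\ell\Lambda$ for every $\Lambda$ (Theorem 3).

**(S4)** For any error factor, there are data on which every pair of bases needs $\Omega(|\Lambda|\log^2N)$ coefficients to compete with some staircase $\Lambda$, even if it may use an arbitrary zone (Theorem 4).

We prove (S1)–(S3) in §3 and §4, and (S4) in §5. Section 6 extends (S3) to arrays of higher order, with a polylogarithmic dilation.

**Notation.** Write $XAY$ for the tuple $(XA_iY)_i$. Projections are orthogonal, and $P^\perp=I-P$. Let $\lambda_j(A)$ and $\zeta_j(A)$ be the eigenvalues of the covariances $F(A)$ and $G(A)$ in (1.1), in decreasing order and padded with zeros. They are the squared singular values of the maps placed side by side or stacked. Hence they do not increase under $A\mapsto XAY$ when $X,Y$ are contractions. For projections of ranks at most $k$ and $s$,

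$$\|PA\|^2\le k\lambda_1(A),\qquad \|AQ\|^2\le s\zeta_1(A). \tag{2.4}$$

## 3 $A_i=LX_i+Y_iR^\top$ Decomposition

We first treat one corner of a staircase. Call a tuple $B$ *$(k,s)$-covered* if $B_i=LX_i+Y_iR^\top$ for all $i$, where $L$ has $k$ columns and $R$ has $s$ columns. Equivalently, $P_0^\perp BQ_0^\perp=0$ for some projections of ranks at most $k$ and $s$. The first form shows that every $XBY$ is then also $(k,s)$-covered.

**Proposition 1.** Given integers $0\le k,s\le2N$, one can compute in polynomial time projections $P,Q$ of ranks at most $2hk$ and $2hs$ with the following property. Put $A^\circ=P^\perp AQ^\perp$. For every $(k,s)$-covered $B$, with $E=A-B$,

$$k\lambda_1(A^\circ)+s\zeta_1(A^\circ)\le3\big[k\lambda_{hk+1}(E)+s\zeta_{hs+1}(E)\big]+\delta\|A\|^2. \tag{3.5}$$

**Remark.** The right side involves just one eigenvalue of each covariance of $E$. This is what allows us to sum over corners in §4.

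For $k,s\ge1$ we use the re-weighted covariances

$$\widetilde F(T)=\sum_iA_iTA_i^\top,\qquad \widetilde G(S)=\sum_iA_i^\top SA_i .$$

Both maps preserve the semidefinite order. Let $f(x)=1/\max(1,x)$, applied to a symmetric matrix through its eigenvalues.

**Iterative Updating Algorithm.** Fix a level $\tau>0$, and put $\alpha=\tau/k$ and $\beta=\tau/s$. Starting from $T=I$, repeat the sweep

$$T_0\leftarrow T,\qquad S\leftarrow f\big(\widetilde F(T_0)/\alpha\big),\qquad T\leftarrow f\big(\widetilde G(S)/\beta\big)$$

until $T_0/1.1\preceq T\preceq1.1\,T_0$. Let $P$ project onto the eigenvectors of $\widetilde F(T_0)$ with eigenvalue greater than $\alpha$. Let $Q$ project onto those of $\widetilde G(S)$ with eigenvalue greater than $\beta$.

**Proposition 2.** The algorithm stops after $O\big(N^2\log(2+N\|A\|^2/\tau)\big)$ sweeps. At that point $A^\circ=P^\perp AQ^\perp$ and $\widehat A=S^{1/2}AT^{1/2}$ satisfy

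$$\lambda_1(A^\circ)\le1.1\alpha,\qquad \zeta_1(A^\circ)\le\beta, \tag{3.6}$$

$$0.9\alpha P\preceq F(\widehat A)\preceq1.1\alpha I,\qquad 0.9\beta Q\preceq G(\widehat A)\preceq1.1\beta I. \tag{3.7}$$

**Proof.** All weights are positive definite contractions, so

$$\Psi(S,T)=\frac1\tau\operatorname{Tr}S\widetilde F(T)-\frac1k\log\det S-\frac1s\log\det T\ \ge0 .$$

Consider an update of $T$. Put $M=\widetilde G(S)/\beta$ and $W=T^{-1}-M$. Since $T=f(M)$, we have $W\succeq0$ and $WT=W$. If $z_j$ are the eigenvalues of $T^{-1}T_0$, then

$$
\begin{aligned}
s\,[\Psi(S,T_0)-\Psi(S,T)]&=\operatorname{Tr}M(T_0-T)-\log\det(T^{-1}T_0)\\
&=\sum_j(z_j-1-\log z_j)+\operatorname{Tr}W(I-T_0).
\end{aligned} \tag{3.8}
$$

Every term is nonnegative. The same calculation shows that an update of $S$ does not increase $\Psi$. If the stopping test fails, some $z_j$ lies outside $[1/1.1,1.1]$, and $\Psi$ falls by at least $1/(250s)$. After the first update of $S$,

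$$\Psi\le\frac rk\big[1+\log(1+\|A\|^2/\alpha)\big].$$

This bounds the number of sweeps.

By construction $P^\perp\preceq S$ and $Q^\perp\preceq T$. Therefore

$$F(A^\circ)\preceq1.1\,P^\perp\widetilde F(T_0)P^\perp\preceq1.1\alpha I,\qquad G(A^\circ)\preceq Q^\perp\widetilde G(S)Q^\perp\preceq\beta I,$$

which is (3.6).

The matrix $S^{1/2}\widetilde F(T_0)S^{1/2}$ is $\widetilde F(T_0)$ with its eigenvalues capped at $\alpha$, so it lies between $\alpha P$ and $\alpha I$. The matrix $F(\widehat A)=S^{1/2}\widetilde F(T)S^{1/2}$ is within a factor $1.1$ of it. Likewise $G(\widehat A)=T^{1/2}\widetilde G(S)T^{1/2}$ lies between $\beta Q$ and $\beta I$. This proves (3.7). ■

We *accept* the level $\tau$ if $\operatorname{rank}P\le2hk$ and $\operatorname{rank}Q\le2hs$, and otherwise *reject* it.

**Proposition 3.** If $\tau$ is rejected, then for every $(k,s)$-covered $B$, with $E=A-B$,

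$$\tau\le1.25\,\big[k\lambda_{hk+1}(E)+s\zeta_{hs+1}(E)\big].$$

**Proof.** We use only (3.7), which is symmetric in rows and columns. So assume $\operatorname{rank}P>2hk$. Put $\widehat B=S^{1/2}BT^{1/2}$ and $\widehat E=S^{1/2}ET^{1/2}$. Choose $P_0,Q_0$ of ranks at most $k,s$ with $P_0^\perp\widehat BQ_0^\perp=0$.

Let $\Pi$ project onto the vectors in the range of $P$ that are orthogonal both to the range of $P_0$ and to the leading $hk$ eigenvectors of $F(\widehat E)$. Its rank $p$ is at least $(h-1)k\ge11k$. By (2.4) and (3.7),

$$\|\Pi\widehat AQ_0^\perp\|^2\ge0.9\alpha p-1.1\beta s=\alpha(0.9p-1.1k)\ge0.8\alpha p. \tag{3.9}$$

On the other hand, $\Pi\widehat AQ_0^\perp=\Pi\widehat EQ_0^\perp$. Its squared norm is at most $p\lambda_{hk+1}(\widehat E)\le p\lambda_{hk+1}(E)$. Hence $\tau=k\alpha\le1.25\,k\lambda_{hk+1}(E)$. ■

**Proof of Proposition 1.** We may assume $\|A\|=1$.

If $k=0$, take $P=0$ and let $Q$ project onto the leading $\min(2hs,c)$ eigenvectors of $G$. The stacked matrix of $B$ has rank at most $s$. Weyl's inequality gives $\zeta_1(A^\circ)=\zeta_{2hs+1}(A)\le\zeta_{hs+1}(E)$. The case $s=0$ is symmetric.

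If $k,s\ge1$, try the levels $\tau=2N/1.1^j$ for $j=0,1,2,\dots$. The first is accepted, since there $\alpha,\beta\ge1$ and $P=Q=0$. Stop at the first rejection, or upon accepting a level $\tau\le\delta/3$. This takes $O(\log(N/\delta))$ levels. Return the last accepted pair.

By (3.6), the left side of (3.5) is at most $2.1\tau$ for the returned level. Either $\tau\le\delta/3$, or $\tau/1.1$ was rejected. In the second case, apply Proposition 3 and note that $2.1\cdot1.1\cdot1.25<3$. ■

## 4 $A_i=UM_iV^\top$ Decomposition with staircase $M_i$

**Theorem 1.** For any data and any staircase $\Lambda$, one can compute in polynomial time orthogonal $U,V$ with

$$J_{8h\Lambda}(U,V)\le(1+\varepsilon)J_\Lambda^{\rm opt}+\delta\|A\|^2 .$$

For the next theorem, $\operatorname{cost}(\Lambda)$ may be either the number of coefficients $|\Lambda|$ or the total storage

$$r\cdot\operatorname{height}(\Lambda)+n|\Lambda|+c\cdot\operatorname{width}(\Lambda).$$

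For a rectangle, the latter is the storage count of [4].

**Theorem 2.** For any data and any budget $m\ge0$, one can compute in polynomial time orthogonal $U,V$ and a staircase $Z$ with $\operatorname{cost}(Z)\le64h^2m$ and

$$J_Z(U,V)\le(1+\varepsilon)\min_{\operatorname{cost}(\Lambda)\le m}J_\Lambda^{\rm opt}+\delta\|A\|^2 ,$$

where the minimum is over staircases.

**Theorem 3.** For any data, one can compute in polynomial time a single pair of orthogonal $U,V$ such that, for every staircase $\Lambda$,

$$J_{8h\ell\Lambda}(U,V)\le(1+\varepsilon)J_\Lambda^{\rm opt}+\delta\|A\|^2 .$$

**Remark.** Let $\delta\to0$ and use compactness of the orthogonal groups. This gives bases that satisfy Theorem 3 with $\delta=0$. Their values $\sigma_{ab}$ obey a two-dimensional Eckart–Young estimate for every staircase:

$$\frac1{1+\varepsilon}\sum_{(a,b)\notin8h\ell\Lambda}\sigma_{ab}^2\ \le\ J_\Lambda^{\rm opt}\ \le\sum_{(a,b)\notin\Lambda}\sigma_{ab}^2 . \tag{4.10}$$

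### 4.1 Construction of the bases

Let $\mathbb D=\{0,1,2,4,\dots,2^{\ell-2}\}$, a set with $\ell$ elements. For each $(k,s)\in\mathbb D^2$, compute projections $P_{ks},Q_{ks}$ by Proposition 1, with $\delta/\ell$ in place of $\delta$.

Call $(U,V)$ *$w$-adapted* to $\mathcal C\subseteq\mathbb D^2$ if, for every $(k,s)\in\mathcal C$,

$$\operatorname{range}P_{ks}\subseteq\operatorname{span}\{u_a:a\le wk\},\qquad \operatorname{range}Q_{ks}\subseteq\operatorname{span}\{v_b:b\le ws\}.$$

Suppose each value of each coordinate occurs at most $p$ times in $\mathcal C$. Then we can construct a $4hp$-adapted pair. Orthonormalize the ranges of the $P_{ks}$, $(k,s)\in\mathcal C$, in order of increasing $k$, and complete to a basis. The ranges up to a given $k$ have total dimension at most

$$2hp\,(1+2+4+\dots+k)\le4hpk .$$

Treat the $Q_{ks}$ in the same way, in order of increasing $s$.

The *corners* of $\Lambda$ are the coordinatewise minimal elements of

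$$\{(k,s)\in\mathbb D^2:(k+1,s+1)\notin\Lambda\}.$$

They form a nonempty antichain. For any antichain $\mathcal C\subseteq\mathbb D^2$, define the staircase

$$Z(\mathcal C,w)=\{(a,b)\in[r]\times[c]:\ a\le wk\text{ or }b\le ws,\text{ for every }(k,s)\in\mathcal C\}.$$

### 4.2 Error analysis

**Proposition 4.** Let $\mathcal C$ be the set of corners of $\Lambda$, and let $(U,V)$ be $w$-adapted to $\mathcal C$. Then $Z=Z(\mathcal C,w)$ satisfies

$$Z\subseteq2w\Lambda,\qquad J_Z(U,V)\le(1+12/h)J_\Lambda^{\rm opt}+\delta\|A\|^2 .$$

**Proof.** Take a cell $(a,b)\notin2w\Lambda$. Put $x=\lceil a/(2w)\rceil-1$ and $y=\lceil b/(2w)\rceil-1$, and round them up to elements $\bar x\le2x$ and $\bar y\le2y$ of $\mathbb D$. Then $(\bar x+1,\bar y+1)\notin\Lambda$, so some corner has $k\le\bar x$ and $s\le\bar y$. For this corner $wk\le2wx<a$, and likewise $ws<b$. Thus $(a,b)\notin Z$, which proves the inclusion.

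List the corners as $(k_t,s_t)$, with $k_1<\dots<k_q$ and $s_1>\dots>s_q$. Here $q\le\ell$. With $k_{q+1}=\infty$, the complement of $Z$ is the disjoint union of the rectangles

$$\Delta_t=\{(a,b)\in[r]\times[c]:wk_t<a\le wk_{t+1},\ b>ws_t\}.$$

For a tuple $X$, let $X^{(t)}$ keep only its coefficients in $\Delta_t$, in the bases $U,V$. This operation multiplies $X$ by a projection on each side.

Let $B$ be an optimal approximation for $\Lambda$, taken in its own optimal bases. Put $E=A-B$, so that $\|E\|^2=J_\Lambda^{\rm opt}$. No cell of $\Lambda$ has both $a>k_t$ and $b>s_t$. Hence $B$, and therefore $B^{(t)}$, is $(k_t,s_t)$-covered. Let $P_0,Q_0$ be projections that show this for $B^{(t)}$. Then

$$
\begin{aligned}
\|A^{(t)}\|^2&\le\|P_0^\perp A^{(t)}Q_0^\perp\|^2+\|P_0A^{(t)}\|^2+\|A^{(t)}Q_0\|^2\\
&\le\|E^{(t)}\|^2+k_t\lambda_1(A^{(t)})+s_t\zeta_1(A^{(t)}).
\end{aligned} \tag{4.11}
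$$

Since the bases are adapted, $A^{(t)}$ is obtained from $P_{k_ts_t}^\perp AQ_{k_ts_t}^\perp$ by further projections. So (3.5) bounds the last two terms. The rectangles are disjoint, so $\sum_t\|E^{(t)}\|^2\le\|E\|^2$. Summing gives

$$J_Z(U,V)\le\|E\|^2+3\sum_t\big[k_t\lambda_{hk_t+1}(E)+s_t\zeta_{hs_t+1}(E)\big]+\delta\|A\|^2. \tag{4.12}$$

The nonzero $k_t$ are distinct powers of two. The intervals $(hk_t/2,\,hk_t]$ are therefore disjoint, and each contains at least $hk_t/2$ integers. Thus

$$\sum_tk_t\lambda_{hk_t+1}(E)\le\frac2h\sum_t\ \sum_{hk_t/2<j\le hk_t}\lambda_j(E)\le\frac2h\|E\|^2 .$$

The same bound holds for the terms in $\zeta$. Substituting both into (4.12) finishes the proof. ■

**Proof of Theorem 1.** No value of a coordinate is repeated in an antichain. So §4.1 gives a pair that is $4h$-adapted to the corners of $\Lambda$. Apply Proposition 4. ■

**Proof of Theorem 2.** An antichain is determined by its set of first coordinates and its set of second coordinates. There are thus at most $4^\ell\le64N^2$ antichains. For each one, construct a $4h$-adapted pair and the zone $Z(\mathcal C,4h)$. Among the zones of cost at most $64h^2m$, return one with least error.

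Both costs are monotone under inclusion, and dilation by $8h$ multiplies them by at most $64h^2$. By Proposition 4, the corners of an optimal $\Lambda$ give a candidate with the required cost and error. ■

**Proof of Theorem 3.** Construct a pair that is $4h\ell$-adapted to all of $\mathbb D^2$. Proposition 4 then applies to every $\Lambda$. ■

## 5 Bounding the storage of a single decomposition

Theorem 3 uses $O(\log^2N)$ times as many coefficients as its competitor, while Theorem 1 uses a constant multiple. This difference cannot be removed. A *hyperbolic cross* is a staircase $\{(a,b)\in[N]^2:ab\le M\}$ with $M\ge1$.

**Theorem 4.** There are absolute constants $c_0>0$ and $N_0$ with the following property. For all $N\ge N_0$ and $\rho\ge1$, there is a set of at most $N^2$ maps of size $N\times N$ such that every orthogonal pair $U,V$ has a hyperbolic cross $\Lambda$ for which

$$J_Z(U,V)\le\rho\,J_\Lambda^{\rm opt}\quad\Longrightarrow\quad|Z|\ge c_0|\Lambda|\log^2N$$

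for every zone $Z$, whether or not it is a staircase.

**Remark.** By (2.3), the dilation in Theorem 3 must be $\Omega(\log N)$. No assumption about running time is involved.

We need a standard uncertainty property of random frames; compare Lyubarskii and Vershynin [13].

**Proposition 5.** There are an absolute integer $\kappa\ge64$ and an absolute constant $K$ with the following property. For each $g\ge1$ and $H=\kappa g$, there are unit vectors $x_0,\dots,x_{H-1}\in\mathbb R^g$ such that every matrix $M$ with $g$ rows and $\|M\|_F\le1$ satisfies

$$\sum_{j:\ \|M^\top x_j\|^2>K/H}\|M^\top x_j\|^2\le\frac\kappa4\|M\|_F^2 . \tag{5.13}$$

**Proof.** For an absolute $C_0\ge1$, a $g\times e$ matrix of independent random signs has operator norm at most $C_0(\sqrt g+\sqrt e+t)$ with probability at least $1-2\exp(-t^2)$ [15, Theorem 4.4.5].

Put $\kappa=\lceil64C_0^2\rceil$. Choose $0<\theta\le1/\kappa$ with $\theta\kappa(1+\log(1/\theta))\le1$. There are then at most $\exp(g)$ index sets of size at most $\theta H$, and $\theta H\le g$.

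Draw the $x_j$ independently and uniformly from $\{\pm g^{-1/2}\}^g$, and take $t=2\sqrt g$. By a union bound, some outcome satisfies

$$\sum_{j\in\mathcal J}x_jx_j^\top\preceq\frac\kappa4I\quad\text{whenever }|\mathcal J|\le\theta H,\qquad\quad \sum_jx_jx_j^\top\preceq K_0I,$$

where $K_0=C_0^2(3+\sqrt\kappa)^2$. Set $K=K_0/\theta$. By the second bound, the sum in (5.13) has at most $\theta H$ terms. The first bound then gives (5.13). ■

**Proof of Theorem 4.** Take the largest $g$ with $g2^{\kappa g}\le N$. For large $N$, we have $H=\kappa g\ge\frac12\log_2N$. Put $\eta=1/(20\rho)$.

*The data.* Embed the orthogonal sum $\bigoplus_{p=0}^{H-1}\mathbb R^g\otimes\mathbb R^{2^p}$ in $\mathbb R^N$. For $0\le p,q<H$, define

$$\mathcal X_{pq}=x_q\otimes\mathbb R^{2^p},\qquad \mathcal Y_{pq}=x_p\otimes\mathbb R^{2^q},$$

inside summands $p$ and $q$ respectively. Block $(p,q)$ consists of the maps $(\eta/2)^{(p+q)/2}\,xy^\top$, where $x$ and $y$ run over orthonormal bases of $\mathcal X_{pq}$ and $\mathcal Y_{pq}$. Its total squared norm is $\eta^{p+q}$. There are fewer than $4^H\le N^2$ maps in all.

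*Bases for one cross.* Fix $0\le m\le2H-2$, and consider the blocks with $p+q\le m$. Let $\mathcal X_t$ be the sum of their spaces $\mathcal X_{pq}$ with $p-q\le t$. Let $\mathcal Y_t$ be the sum of their spaces $\mathcal Y_{pq}$ with $p-q\ge t$. Summing geometric series in $p+q$ and $p-q$, and using $(1-2^{-1/2})^{-2}<12$, gives

$$\dim\mathcal X_t\le12\cdot2^{(m+t)/2},\qquad \dim\mathcal Y_t\le12\cdot2^{(m-t)/2}.$$

Both families are nested. Choose a row basis whose initial segments span the $\mathcal X_t$, and a column basis whose initial segments span the $\mathcal Y_t$. Each block considered lies in $\mathcal X_{p-q}\otimes\mathcal Y_{p-q}$, so it is represented exactly on

$$\Lambda_m=\{(a,b)\in[N]^2:ab\le144\cdot2^m\}.$$

A cross with parameter $M$ has at most $M(1+\log M)$ cells. Bounding the error by the squared norm of the remaining blocks, we get

$$|\Lambda_m|\le288H2^m,\qquad J_{\Lambda_m}^{\rm opt}\le2H\eta^{m+1}. \tag{5.14}$$

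*Arbitrary bases.* Now fix $U,V$. Let $\mu_{pq}(a)$ be $2^{-p}$ times the squared norm of the projection of $u_a$ onto $\mathcal X_{pq}$. Define $\nu_{pq}(b)$ in the same way from $2^{-q}$, $v_b$ and $\mathcal Y_{pq}$. These are probability vectors, and

$$\sigma_{ab}^2=\sum_{p,q}\eta^{p+q}\mu_{pq}(a)\nu_{pq}(b).$$

Form $\mu'_{pq}$ by setting to zero the entries of $\mu_{pq}$ that exceed $K/(H2^p)$. Form $\nu'_{pq}$ likewise, with threshold $K/(H2^q)$.

The component of $u_a$ in summand $p$ is a $g\times2^p$ matrix $M_a$, with $\|M_a\|_F\le1$ and $\sum_a\|M_a\|_F^2=g2^p$. Also $\mu_{pq}(a)=2^{-p}\|M_a^\top x_q\|^2$. By (5.13), for each $p$ the mass removed from the $\mu_{pq}$, summed over $q$, is at most $H/4$. The corresponding statement holds for the $\nu_{pq}$. Since $xy\ge x+y-1$ on $[0,1]^2$,

$$\sum_{p,q}\|\mu'_{pq}\|_1\|\nu'_{pq}\|_1\ge H^2/2 .$$

Hence there is an $m$ for which the array

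$$\omega(a,b)=\sum_{p+q=m}\mu'_{pq}(a)\nu'_{pq}(b)$$

has total mass at least $H/4$.

For two blocks with $p+q=p'+q'=m$, the thresholds give

$$\langle\mu'_{pq},\mu'_{p'q'}\rangle\,\langle\nu'_{pq},\nu'_{p'q'}\rangle\le\frac{K^2}{H^2}\,2^{-\max(p,p')-\max(q,q')}=\frac{K^2}{H^2}\,2^{-m-|p-p'|}.$$

So $\sum_{a,b}\omega(a,b)^2\le3K^2/(H2^m)$. By Cauchy–Schwarz, a zone with $|Z|\le H^32^m/(192K^2)$ contains at most $H/8$ of the mass of $\omega$. For such a zone, (5.14) gives

$$J_Z(U,V)\ge\eta^mH/8>\rho\,J_{\Lambda_m}^{\rm opt}.$$

Every zone that meets the error bound therefore has $|Z|>H^2|\Lambda_m|/(192\cdot288K^2)$. ■

### 5.1 Comparison with 2DSVD

Let $N\ge3$ and $z=e_2+\dots+e_N$. Consider the maps

$$zz^\top,\qquad a\,e_ae_1^\top,\qquad a\,e_1e_a^\top\qquad(2\le a\le N).$$

In bases beginning with $e_1$ and $z/\|z\|$, all coefficients lie in the first row, the first column or the cell $(2,2)$. This staircase has $2N$ cells and error zero.

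Here $F=G$ is a diagonal matrix with distinct entries plus $(N-1)zz^\top$. An eigenvector orthogonal to $z$ is an eigenvector of the diagonal part, and so is a multiple of $e_1$. Hence $zz^\top$ has at least $(N-1)^2$ nonzero coefficients in the 2DSVD bases. To achieve any finite error factor, 2DSVD must keep all of them. Adding the negatives of the maps gives the same example with mean zero.

Conversely, the bounding rectangle of any staircase $\Lambda$ has at most $N|\Lambda|$ cells, and on it 2DSVD has error at most $2J_\Lambda^{\rm opt}$. For error factor 2, the worst-case overheads in the number of coefficients are therefore as follows.

| Bases | Overhead relative to $\lvert\Lambda\rvert$ |
|---|---|
| 2DSVD | $\Theta(N)$ |
| Best single pair; attained by staircase SVD | $\Theta(\log^2N)$ |
| Computed for the given $\Lambda$ | $O(1)$ |

The computed bases in the last two rows carry the additive term $\delta\|A\|^2$.

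### 5.2 The problem without dilation

Deciding whether $J_\Lambda^{\rm opt}=0$ is NP-hard. Given a bipartite graph with $N$ vertices on each side, take one map $e_ue_v^\top$ for each non-edge. Let $\Lambda=\{(a,b):a\le k\text{ or }b\le k\}$. If $P,Q$ project onto the first $k$ vectors of the two bases, the error is

$$\sum_{uv\text{ a non-edge}}(P^\perp)_{uu}(Q^\perp)_{vv}.$$

A projection of rank $N-k$ has at least $N-k$ positive diagonal entries. So zero error forces a complete bipartite subgraph with $N-k$ vertices on each side. Coordinate projections give the converse. Detecting such a subgraph is NP-complete [9].

## 6 Arrays of higher order

The definitions of §2 apply to arrays $A_i\in(\mathbb R^N)^{\otimes d}$, with one orthogonal basis for each mode. A staircase is now a downward closed subset of $[N]^d$.

**Theorem 5.** Fix $d\ge3$. For any data, one can compute in polynomial time orthogonal $U_1,\dots,U_d$ such that every staircase $\Lambda$ satisfies

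$$J_{D\Lambda}(U_1,\dots,U_d)\le(1+\varepsilon)J_\Lambda^{\rm opt}+\delta\|A\|^2,\qquad D=O(d\,\ell^{2d-2}/\varepsilon).$$

**Proof.** Normalize $\|A\|=1$. Put $q=\ell^{d-1}$, and redefine $h=\lceil12dq/\varepsilon\rceil$. For $k\in\mathbb D^d$, call $B$ $k$-covered if it is a sum of $d$ tuples, the $j$th having mode-$j$ covariance of rank at most $k_j$. Equivalently, $(\bigotimes_jP_{0,j}^\perp)B=0$ for projections $P_{0,j}$ of ranks at most $k_j$.

Run the algorithm of §3 with one weight $S_j$ per mode, starting from identities, and with thresholds $\alpha_j=\tau/k_j$. A mode with $k_j=0$ keeps $S_j=I$ and $P_j=0$. Let $\widetilde F_j$ be the mode-$j$ covariance after the square roots of the other weights have been applied. Update $S_j\leftarrow f(\widetilde F_j/\alpha_j)$ cyclically, until a whole sweep changes every weight by a factor at most $1.1^{1/d}$.

Identity (3.8) applies to each update of the potential

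$$\frac1\tau\Big\|\Big(\bigotimes_jS_j^{1/2}\Big)A\Big\|^2-\sum_{j:\,k_j>0}\frac1{k_j}\log\det S_j ,$$

so the number of sweeps is polynomial. Define $P_j$ from the matrix used in the last update of $S_j$. The final $\widetilde F_j$ is within a factor $1.1$ of that matrix. Hence the row statements in (3.6) and (3.7) hold in every mode with $k_j>0$.

Reject a level if some $P_j$ has rank above $2hk_j$. In (3.9), the term $1.1k$ becomes $1.1(d-1)k_j$. Since $h\ge12d$, the conclusion still holds, and a rejected level satisfies

$$\tau\le1.25\,k_j\lambda^{(j)}_{hk_j+1}(E)\le1.25\|E\|^2/h .$$

Here $\lambda^{(j)}$ denotes the mode-$j$ eigenvalues. Search the levels down to $\delta/(2dq)$. For every $k$-covered $B=A-E$, the resulting remainder satisfies

$$\sum_jk_j\lambda_1^{(j)}(A^\circ)\le2d\|E\|^2/h+\delta/q . \tag{6.15}$$

As in §4.1, construct bases that are $w$-adapted to $\mathbb D^d$, with $w=4hq$. Cut each of the first $d-1$ index ranges at the points $wk$, $k\in\mathbb D$. This gives at most $q$ products of left-open intervals. For the product with lower endpoints $wk_1,\dots,wk_{d-1}$, take the least $k_d\in\mathbb D$ with $(k_1+1,\dots,k_d+1)\notin\Lambda$. Form a box by adjoining the range $a_d>wk_d$.

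These boxes are disjoint. To see that they cover every cell $a\notin2w\Lambda$, round its coordinates to $\bar x_j$ as in Proposition 4, so that $w\bar x_j<a_j$. The product containing $(a_1,\dots,a_{d-1})$ has $k_j\ge\bar x_j$ for $j<d$. Hence $k_d\le\bar x_d$ and $a_d>wk_d$.

Let $E$ be the optimal residual for $\Lambda$. Inequality (4.11) holds on each box, with one eigenvalue term per mode. Summing and using (6.15) bounds the error by $(1+2dq/h)\|E\|^2+\delta$. Take $D=2w=8hq$. ■

## 7 Summary

We have extended the near-optimality of 2DSVD from rectangular cores to all staircase cores, at the cost of a dilation. For one shape or one storage budget, the dilation is independent of the data, the shape and the matrix size. A single decomposition for all shapes exists with dilation of order $\log N$, and no smaller order is possible.

The guarantees are asymptotic. We have not optimized the constants (the dilation in Theorem 1 is 96 at $\varepsilon=1$), analyzed rounding errors or run experiments. For arrays of order three or more, we do not know whether a dilation independent of $N$ can be achieved in polynomial time for a prescribed shape.
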